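# Minimum Substring Cover with ℓ Factors: The Exponent 1 − 1/ℓ and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ strings of length at most $m$, MINIMUM SUBSTRING COVER asks for a cheapest set of substrings from which each input string can be assembled using at most $\ell$ factors. For constant $\ell$, Hermelin, Rawitz, Rizzi and Vialette obtained the ratio $O(\log n\cdot m^{(\ell-1)^2/\ell})$ by rounding a linear program. We determine how far the exponent of $m$ can be lowered, assuming that NP has no randomized quasi-polynomial time algorithms. Under this assumption, for every fixed $\ell\ge2$ and small $\varepsilon>0$, the problem cannot be approximated within $m^{1-1/\ell-\varepsilon}\cdot2^{(\log n)^{1-\varepsilon}}$, even for binary strings and unit weights. We then show that, for fixed $\ell$, randomized rounding achieves the ratio $O(m^{1-1/\ell}\log^{1/\ell}n+\log n)$ for all weights and alphabets.

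## 1 Introduction

Approximation ratios for covering problems often involve two quantities: the number of objects to be covered, and the complexity of a single object. In MINIMUM SET COVER, paying a logarithm of the first removes all dependence on the second. This can fail when an object is covered only by several chosen elements acting together. We study how much dependence remains in the following problem of Hermelin, Rawitz, Rizzi and Vialette [10].

Write $\mathcal C(S)$ for the set of nonempty substrings of the strings in a set $S$. A set of strings *$\ell$-covers* a string $s$ if $s$ is a concatenation of at most $\ell$ of its members, with repetitions allowed.

> MINIMUM SUBSTRING COVER:
>
> *Instance:* A set $S$ of strings, weights $w:\mathcal C(S)\to\mathbb Q^+$, and a bound $\ell\ge2$.
>
> *Solution:* An $\ell$-cover of $S$, meaning a set $C\subseteq\mathcal C(S)$ that $\ell$-covers each $s\in S$.
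>
> *Measure:* $w(C)=\sum_{c\in C}w(c)$.

We let $n=|S|\ge2$ and let $m$ be the largest length of a string in $S$. We write $\ell=\infty$ when the number of factors is unrestricted. The *unitary* weight function is $w(c)=1$, and the *length-weighted* function is $w(c)=|c|$.

*Example 1.* Let $S=\{1\,0^{g_1}\,1\,0^{g_2}\cdots0^{g_{\ell-1}}\,1: q\le g_i<2q\}$. Here $m\le2\ell q$ and $n=q^{\ell-1}$. A set $C$ can $\ell$-cover at most $(|C|+1)^\ell$ strings, so every $\ell$-cover has at least $q^{1-1/\ell}-1$ members. The difficulty is that neighboring factors must agree on where to split each run of zeros. Our reduction makes this agreement computationally hard.

The problem has its origins in work of Bodlaender *et al.* [5] on protein sequences and of Néraud [19] on elementary sets of words. For constant $\ell$, Hermelin *et al.* [10] gave an $O(\log n\cdot m^{(\ell-1)^2/\ell})$-approximation, extending an algorithm of Hajiaghayi *et al.* [9] that handles $\ell=2$. They also gave an $O(m^2)$-approximation for all $\ell$, and proved NP-hardness within $c\ln n$ and within $\lfloor m/2\rfloor-1-\varepsilon$. The last bound concerns constant $m$, so these lower bounds leave room for an $O(\log n)$-approximation. For unitary and length-weighted instances they proved APX-hardness.

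Canzar *et al.* [6] later developed exact methods for $\ell=\infty$. Recent work on tokenization [2, 13] proves strong hardness for the opposite objective, in which the dictionary size is bounded and the number of factors is minimized. We are not aware of an earlier lower bound on the exponent $a$ in a ratio of the form $m^a\operatorname{polylog}n$.

Our lower bound requires a hard two-player game with about $q$ answers and soundness $q^{-1+\varepsilon}$. Its constraints must be equations $a+b=g$ over the integers, and $q$ must greatly exceed every power of the logarithm of the instance size. For constant alphabets, Khot *et al.* [15] analyzed two-variable linear equations under the Unique Games Conjecture. Minzer and Zheng [17] obtained soundness $q^{-1+\varepsilon}$ for projection games without that conjecture, but with at most logarithmic alphabet size. We reach much larger alphabets by accepting a weaker form of completeness, in which players answer with short lists. The main step is to bound the multiplicative relaxation of Dinur and Steurer [8] directly on a long-code game, so that parallel repetition preserves the exponent.

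The paper is organized as follows. Section 2 constructs these games from the 2-to-2 Games Theorem. Section 3 encodes them as binary strings. Assuming that NP has no randomized quasi-polynomial time algorithms, it rules out the ratio $m^{1-1/\ell-\varepsilon}2^{(\log n)^{1-\varepsilon}}$ for each fixed $\ell$, for both the unitary and the length-weighted function. Section 4 shows that, for fixed $\ell$, the rounding of [10] can be run at a lower sampling rate, giving the ratio $O(m^{1-1/\ell}\log^{1/\ell}n+\log n)$. Thus the exponent in [10] can be divided by $\ell-1$ and, under our assumption, by no more.

## 2 Hard Sum Games

A *sum game* with *range* $q$ is a finite multiset $\Gamma$ of triples $(u,v,g)$, where $u$ is a left vertex, $v$ is a right vertex, and $g\in[q,2q)$ is an integer. Its *value* is the largest fraction of triples with $a(u)+b(v)=g$, over all integer-valued functions $a$ and $b$. The game is *$(K,\eta)$-coverable* if there are lists $A(u),B(v)\subseteq\{0,\dots,2q-1\}$, each of size at most $K$, such that $g\in A(u)+B(v)$ for all but an $\eta$ fraction of the triples. In this section we show that coverable games are hard to distinguish from games of value close to $1/q$.

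We first state the two results that we import. A *unique game* $G$ is a bipartite multigraph whose two sides we call *centers* and *players*. Each vertex has a set of labels. Each edge $e=(u,v)$ carries a bijection $\pi_e$ from the labels of the player $v$ to those of the center $u$. The value $\operatorname{val}(G)$ is the largest fraction of edges whose ends receive matching labels under one labeling. All centers will have the same degree.

**Fact 1** (consequence of the 2-to-2 Games Theorem [7, 16]; see also [3]). *For every $\delta>0$ there is $R_0$ such that, for unique games $G_0$ with label set $[R_0]$, it is NP-hard to distinguish $\operatorname{val}(G_0)\ge1/3$ from $\operatorname{val}(G_0)\le\delta$.*

The degree condition costs an arbitrarily small additive error. Replace each center $u$ by $\deg(u)$ copies, and repeat the edges of each copy almost equally often until a large common degree is reached.

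A *vector assignment* for a unique game $H$ is a finite family of nonnegative functions $f_\omega(v,\beta)$ on player–label pairs, with $\sum_\omega\big(\sum_\beta f_\omega(v,\beta)\big)^2\le1$ for every player $v$. Let $\nu(H)$ be the supremum, over all vector assignments, of
$$\sum_\omega\mathbf E_u\sum_\alpha\Big(\mathbf E_{e=(u,v)\mid u}\,f_\omega\big(v,\pi_e^{-1}(\alpha)\big)\Big)^2. \tag{1}$$
This is $\operatorname{val}_+(H)^2$ in the notation of [8]. The game $H^{\otimes t}$ has $t$-tuples as its vertices, edges and labels, and its bijections act coordinatewise.

**Fact 2** ([8, Lemma 1.9]). $\nu(H^{\otimes t})=\nu(H)^t$.

A *wedge* is an ordered pair of edges $(u,v),(u,v')$ with a common center. Labels of $v$ and $v'$ *agree* on the wedge if they are matched to the same label of $u$. The indicator of a labeling is a vector assignment. Hence, by Cauchy–Schwarz, if $v$ is labeled by one labeling and $v'$ by another, they agree on at most a $\nu(H)$ fraction of the wedges.

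Fix an even integer $p\ge2$ and an integer $P$ that is sufficiently large in terms of $p$. Put
$$Q=P^p,\qquad k=P^3,\qquad \tau=p^{-2}Q^{-2p^2}.$$
A *noise vector* $z\in\mathbb Z_Q^R$ has independent coordinates, each set to $0$ with probability $1/P$ and chosen uniformly otherwise. For $F:\mathbb Z_Q^R\to\mathbb R$, let $TF(x)=\mathbf E_zF(x+z)$. Norms of such functions refer to the uniform probability measure. Write $|\alpha|$ for the number of nonzero coordinates of $\alpha\in\mathbb Z_Q^R$, and define the low-degree influences
$$\operatorname{Inf}_i(F)=\sum_{|\alpha|\le p,\ \alpha_i\ne0}|\hat F(\alpha)|^2 .$$

The next lemma is a simple member of a known family of inequalities for functions with small influences (*cf.* [14, 18]). What matters is that its first coefficient does not depend on $Q$.

**Lemma 1.** $\|TF\|_2^2\le4^{p^2}\|F\|_{p/(p-1)}^2+Q^{-2}\|F\|_2^2+\tau^{-1}\max_i\operatorname{Inf}_i(F)$.

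*Proof.* Let $h$ be the part of the Fourier expansion of $F$ with $|\alpha|\le p$. Since $T$ multiplies $\hat F(\alpha)$ by $P^{-|\alpha|}$, we have $\|TF\|_2^2\le\|h\|_2^2+Q^{-2}\|F\|_2^2$. If some influence is at least $\tau\|h\|_2^2$, we are done. Otherwise, scale $F$ so that $\|h\|_2=1$, and all influences are below $\tau$. It suffices to prove $\mathbf Eh^p\le2^{p^3}$, because Hölder's inequality then gives $1=\langle F,h\rangle\le2^{p^2}\|F\|_{p/(p-1)}$.

We use the following form of Cauchy–Schwarz. If $\phi_1,\dots,\phi_p$ are nonnegative functions of some finite-valued variables, and every variable occurs in at least two of them, then the sum of $\prod_j\phi_j$ over all variables is at most $\prod_j(\sum\phi_j^2)^{1/2}$. This follows by summing out one variable at a time.

Now
$$\mathbf Eh^p\le\sum_{\alpha^1+\dots+\alpha^p=0}\ \prod_j|\hat h(\alpha^j)|.$$
For a nonzero term, let $i_1<\dots<i_r$ be the coordinates at which some $\alpha^j$ is nonzero, and let $J_s=\{j:\alpha^j_{i_s}\ne0\}$. Each $J_s$ has at least two elements, and $r\le p^2$. Call $(J_1,\dots,J_r)$ the *shape* of the term. There are at most $2^{p^3}$ shapes, and we show that each contributes at most 1. We regard the $j$th factor as a function of the data at those $s$ with $j\in J_s$, equal to zero unless its own coordinates $i_s$ are increasing.

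Suppose that all $|J_s|=2$. The two nonzero entries at $i_s$ are then $a_s$ and $-a_s$. Take the pairs $(i_s,a_s)$ as variables. The squares of each factor sum to at most $\|h\|_2^2=1$, so the contribution is at most 1.

Suppose instead that $|J_s|\ge3$ for some $s$. Fix the values of all nonzero entries, in one of at most $Q^{p^2}$ ways, and take the coordinates as variables. For a fixed $i_s=i$, the sum over the other variables is at most $\operatorname{Inf}_i(F)^{3/2}$. Since $\sum_i\operatorname{Inf}_i(F)\le p$, the contribution is at most $Q^{p^2}p\sqrt\tau=1$. $\square$

Let $G_0$ be a game from Fact 1, with $\delta$ to be chosen below. We modify it in two steps.

First, let $G$ be the game whose vertices and edges are $k$-tuples of those of $G_0$, and whose label set is $[k]\times[R_0]$. The edge $(e_1,\dots,e_k)$ maps $(j,r)$ to $(j,\pi_{e_j}(r))$. For each $j$, fixing the edges other than $e_j$ shows that at most a $\operatorname{val}(G_0)$ fraction of the edges are satisfied by labels with first component $j$. Therefore $\operatorname{val}(G)\le k\operatorname{val}(G_0)$. We identify the label set with $[R]$, where $R=kR_0$.

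Second, we compose $G$ with the long-code test of [15] to obtain a game $H$. Its centers are pairs $(u,X)$ and its players are pairs $(v,Y)$, where $X$ and $Y$ are cosets of the constant vectors in $\mathbb Z_Q^R$. The labels of a vertex are the $Q$ elements of its coset. To draw an edge, choose a random edge $e=(u,v)$ of $G$, a random coset $X$, and a noise vector $z$. The edge joins $(u,X)$ to $(v,(X+z)\circ\pi_e)$, and matches $x\in X$ with $(x+z)\circ\pi_e$. The noise probabilities are multiples of $(PQ)^{-R}$, so $H$ is a multigraph of polynomial size whose centers have equal degrees.

**Lemma 2.** *If $\delta$ is sufficiently small in terms of $p$ and $P$, then $\operatorname{val}(G_0)\le\delta$ implies $\nu(H)\le P^3/Q$.*

*Proof.* A vector assignment consists of nonnegative functions $f_{\omega,v}$ on $\mathbb Z_Q^R$ whose coset sums $s_{\omega,v}(Y)=\sum_{y\in Y}f_{\omega,v}(y)$ satisfy $\sum_\omega s_{\omega,v}(Y)^2\le1$. Put
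$$F_{\omega,u}(x)=\mathbf E_{e=(u,v)\mid u}\,f_{\omega,v}(x\circ\pi_e).$$
The objective (1) equals $Q\sum_\omega\mathbf E_u\|TF_{\omega,u}\|_2^2$.

For $1\le r\le2$ we have $\|f_{\omega,v}\|_r^r\le Q^{-1}\mathbf E_Ys_{\omega,v}(Y)^r\le Q^{-1}\big(\mathbf E_Ys_{\omega,v}(Y)^2\big)^{r/2}$. Hence
$$\sum_\omega\|f_{\omega,v}\|_r^2\le Q^{-2/r}. \tag{2}$$
By convexity, the same bound holds for the functions $F_{\omega,u}$. So the first two terms of Lemma 1 contribute at most $4^{p^2}P^2/Q+Q^{-2}$ to the objective.

For the third term, let $i(\omega,u)$ be a coordinate of largest influence for $F_{\omega,u}$. Define
$$I_v(\omega,j)=\frac Qp\operatorname{Inf}_j(f_{\omega,v}),\qquad d_v(\omega)=\sum_jI_v(\omega,j).$$
By (2) with $r=2$, we have $\sum_\omega d_v(\omega)\le1$. For an edge $e=(u,v)$, let
$$\theta_e(\omega)=I_v\big(\omega,\pi_e^{-1}(i(\omega,u))\big)\big/d_v(\omega)\in[0,1],$$
with $0/0=0$. Let $e=(u,v)$, $e'=(u,v')$ be a random wedge of $G$, and set
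$$\Theta=\mathbf E\sum_\omega\theta_e(\omega)\min\{d_v(\omega),d_{v'}(\omega)\}.$$
Since $\sqrt{\operatorname{Inf}_i}$ is a seminorm and $\theta_{e'}\le1$,
$$\frac Qp\sum_\omega\mathbf E_u\max_i\operatorname{Inf}_i(F_{\omega,u})\le\mathbf E\sum_\omega\sqrt{\theta_e(\omega)\,d_v(\omega)\,d_{v'}(\omega)}\le\sqrt{2\Theta}. \tag{3}$$
The last step uses Cauchy–Schwarz and $\sum_\omega\max\{d_v(\omega),d_{v'}(\omega)\}\le2$.

We bound $\Theta$ by correlated sampling, as in [1, 8, 11]. Add a dummy index so that each $d_v$ is a probability distribution. Draw one sequence of independent uniform pairs $(\omega,\xi)$ with $\xi\in[0,1]$. Let $\omega_v$ be the index of the first pair with $\xi<d_v(\omega)$. Then
$$\Pr[\omega_v=\omega_{v'}=\omega]\ge\tfrac12\min\{d_v(\omega),d_{v'}(\omega)\}.$$
Give each player $v$ the label $j$ with probability $I_v(\omega_v,j)/d_v(\omega_v)$. For each center $u$, choose a random incident edge $(u,v')$ and use the label $i(\omega_{v'},u)$. Use arbitrary labels for the dummy index.

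In expectation this labeling satisfies at least a $\Theta/2$ fraction of the edges of $G$, so $\Theta\le2k\delta$. By (3), the third term of Lemma 1 contributes at most $2p\tau^{-1}\sqrt{k\delta}$, which is at most $1/Q$ for small $\delta$. Altogether $\nu(H)\le(4^{p^2}P^2+2)/Q\le P^3/Q$. $\square$

**Lemma 3.** *If $\operatorname{val}(G_0)\ge1/3$, then the players of $H$ can be given nonempty lists of at most $k$ labels such that, on all but a $Q^{-4p}$ fraction of the wedges, the two lists contain agreeing labels.*

*Proof.* Let $\lambda$ be an optimal labeling of $G_0$. The list of $((v_1,\dots,v_k),Y)$ consists of those $y\in Y$ that vanish at one of the $k$ coordinates $(j,\lambda(v_j))$.

Consider a random wedge at $(u,X)$, given by edges $e,e'$ of $G$ and noise vectors $z,z'$. For each $j$, the labeling $\lambda$ satisfies both $e_j$ and $e'_j$ with probability at least $1/9$, by convexity. Both noise vectors vanish at $(j,\lambda(u_j))$ with conditional probability at least $P^{-2}$. When all this happens, the element of $X$ that vanishes at $(j,\lambda(u_j))$ is matched to a member of each list. These events are independent for different $j$, so the failure probability is at most $\exp(-k/(9P^2))=e^{-P/9}\le Q^{-4p}$. $\square$

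It remains to repeat the game and pass from $\mathbb Z_Q^t$ to the integers.

**Theorem 1.** *For every $\varepsilon>0$ there are an integer $Q\ge2$ and an algorithm that, given a 3CNF formula of size $N$ and an integer $t\ge1$, constructs in time $N^{O(t)}$ a sum game with range $q=Q^t$ such that:*

- *if the formula is satisfiable, the game is $(q^\varepsilon,q^{-3})$-coverable;*
- *otherwise, its value is at most $q^{\varepsilon-1}$.*

*Proof.* Take an even $p\ge5/\varepsilon$ and construct $H$. Choosing a representative of each coset identifies every label set with $\mathbb Z_Q$ and turns every bijection into a translation. Thus labels $\alpha,\alpha'$ agree on a wedge of $H^{\otimes t}$ exactly when $\alpha-\alpha'=\gamma$, where $\gamma\in\mathbb Z_Q^t$ is determined by the wedge.

For an integer $a$, let $\psi(a)\in\mathbb Z_Q^t$ be the vector of base-$Q$ digits of $a\bmod q$. For all $a,b$ there is a carry vector $\kappa\in\{0,1\}^t$ with
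$$\psi(a+b)=\psi(a)+\psi(b)+\kappa. \tag{4}$$
The left and right vertices of $\Gamma$ are two copies of the players of $H^{\otimes t}$. A wedge with ends $v,v'$ contributes the triple $(v,v',g)$, where $g\in[q,2q)$ and $\psi(g)=\gamma$.

Suppose that the formula is unsatisfiable. If $a(v)+b(v')=g$, then by (4) the labels $\psi(a(v))$ and $-\psi(b(v'))-\kappa$ agree for some $\kappa$. By Lemma 2, Fact 2 and a union bound over $\kappa$, the value of $\Gamma$ is at most $(2P^3/Q)^t\le q^{\varepsilon-1}$.

Suppose that the formula is satisfiable. A random wedge of $H^{\otimes t}$ consists of $t$ independent wedges of $H$. The lists of Lemma 3 fail on at least $t/p$ of them with probability at most $2^tQ^{-4t}\le q^{-3}$.

Let $L(v)$ be the product of the lists of the components of $v$, so that $|L(v)|\le P^{3t}$. Let $L'(v')$ consist of the tuples that differ from a member of $L(v')$ in fewer than $t/p$ places, so that $|L'(v')|\le2^tQ^{t/p}k^t=(2P^4)^t$. On every wedge with fewer than $t/p$ failures, some $\alpha\in L(v)$ agrees with some $\alpha'\in L'(v')$. Define
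$$A(v)=\{a\in[0,q):\psi(a)\in L(v)\},$$
$$B(v')=\{b\in[0,2q):-\psi(b)-\kappa\in L'(v')\text{ for some }\kappa\in\{0,1\}^t\}.$$
If $a\in A(v)$ has $\psi(a)=\alpha$, then (4) gives $g-a\in B(v')$. Both lists have size at most $2(4P^4)^t\le P^{5t}\le q^\varepsilon$. $\square$

## 3 Approximation Lower Bounds

We now place an independent copy of a sum game in each of the $\ell-1$ runs of Example 1. Fix $\ell\ge2$ and a sum game $\Gamma$ with range $q$. Repeated triples of $\Gamma$ are treated as distinct elements.

A *name* is a tuple $x=(e,e',\sigma)\in\Gamma\times\Gamma\times[q]$. It *represents* the pair $(v,u)$, where $v$ is the right vertex of $e$ and $u$ is the left vertex of $e'$. There are $M=|\Gamma|^2q$ names. We assume that $q$ is large in terms of $\ell$ and that $q\ge2r+3$, where $r=\lceil\log_2(3\ell M)\rceil$.

Assign distinct $r$-bit codes $z_1\cdots z_r$ to the tuples $(i,x,h)$ with $i\in[\ell]$, $x$ a name, and $h\in\{1,2,3\}$. The *block* $B(i,x,h)$ is the string $110\,z_10\,z_20\cdots z_r0$, padded with zeros to length $q$. (This standard self-delimiting code is also used in [2].) In a concatenation of blocks and runs of zeros, $11$ occurs only at the start of a block, so blocks have no accidental occurrences. Put
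$$W(i,x)=B(i,x,1)\,B(i,x,2)\,B(i,x,3),$$
and call $B(i,x,2)$ a *middle block*.

We define a distribution $\mathcal D$ on binary strings. Draw independent triples $(u_i,v_i,g_i)$ from $\Gamma$ for $i=0,\dots,\ell$. For $i=1,\dots,\ell$, choose $x_i$ uniformly among the names that represent $(v_{i-1},u_i)$. Output
$$s=W(1,x_1)\,0^{g_1}\,W(2,x_2)\,0^{g_2}\cdots0^{g_{\ell-1}}\,W(\ell,x_\ell).$$
Each $x_i$ is uniform over all $M$ names, and $3\ell q\le|s|\le5\ell q$. By a *dictionary* we mean any finite set of binary strings. A string is *long* if its length is at least $q$.

**Lemma 4.** *If $\Gamma$ is $(K,\eta)$-coverable with $K\ge1$, then some dictionary of at most $\ell MK^2$ strings, each containing a middle block, $\ell$-covers $s\sim\mathcal D$ with probability at least $1-\ell\eta$.*

*Proof.* For each $i$ and each name $x$, representing $(v,u)$, take all strings $0^bW(i,x)0^a$ with $b$ in the list of $v$ and $a$ in the list of $u$. For $i=1$ use $b=0$ instead, and for $i=\ell$ use $a=0$. This dictionary $\ell$-covers $s$ whenever the lists cover the triples numbered $1,\dots,\ell-1$. $\square$

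For the converse, we first show that a factor gains nothing from taking part in two games.

**Lemma 5.** *Let $\Gamma$ have value at most $\lambda$. For all integer-valued functions $a_i,b_i$ on names,*
$$\Pr\big[a_i(x_i)+b_{i+1}(x_{i+1})=g_i\text{ for all }1\le i<\ell\big]\le\lambda^{\ell-1}.$$

*Proof.* For each $i$ and each pair $(v,u)$, draw in advance the name to be used if $(v_{i-1},u_i)=(v,u)$. Condition on these names and on the triples numbered $0$ and $\ell$. Now $a_1$ depends only on $u_1$, and $b_\ell$ only on $v_{\ell-1}$. The other $a_i,b_i$ depend only on $(v_{i-1},u_i)$. We bound all systems of this form by induction on the number of equations, the empty system being trivial.

Let $\theta(v)=\max_b\Pr[a_1(u_1)+b=g_1\mid v_1=v]$. By the definition of value, $\mathbf E\,\theta(v_1)\le\lambda$. Given $v_1$ and all later triples, the later equations are decided, $b_2$ is fixed, and the first equation holds with probability at most $\theta(v_1)$. Given $v_1$ alone, the later equations form a system of the same kind with one equation fewer. So the probability is at most $\mathbf E\,\theta(v_1)\cdot\lambda^{\ell-2}\le\lambda^{\ell-1}$. $\square$

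**Lemma 6.** *Let $\Gamma$ have value at most $\lambda$, put $\mu=\frac13\lambda^{-(1-1/\ell)}$, and suppose that $\ell\mu\le q$. A dictionary with at most $\mu M/8$ long strings $\ell$-covers $s\sim\mathcal D$ with probability at most $1/2$.*

*Proof.* Discard all members that are not substrings of any string in the support of $\mathcal D$. A remaining member contains at most one block for each pair $(i,h)$. We exclude two unlikely events.

The *$i$th junction* of $s$ is the segment $B(i,x_i,3)\,0^{g_i}\,B(i+1,x_{i+1},1)$. A given member can contain the $i$th junction for at most one value of $(x_i,x_{i+1})$, and only if it is long. Each such value has probability at most $1/(Mq)$, because the last component of $x_{i+1}$ is uniform and independent of $x_i$. Hence some member contains a junction of $s$ with probability at most $\ell\mu/(8q)\le1/8$.

Let $L(i,x)$ be the set of members that contain $B(i,x,2)$ and no other middle block. These are disjoint sets of long strings, so $\sum_i\mathbf E|L(i,x_i)|\le\mu/8$. Hence some $L(i,x_i)$ has more than $\mu$ members with probability at most $1/8$.

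Suppose that neither event occurs and that $s$ is $\ell$-covered. Each of the $\ell-1$ disjoint junctions must have a cut strictly inside it, and this uses up all the cuts. Thus $s=c_1\cdots c_\ell$ with $c_i\in L(i,x_i)$. Let $q+b(c)$ and $q+a(c)$ be the numbers of letters of $c$ before and after its middle block. Counting the letters between consecutive middle blocks gives
$$a(c_i)+b(c_{i+1})=g_i\qquad(1\le i<\ell).$$

Order each set $L(i,x)$. There are at most $\mu^\ell$ choices for the positions of $c_1,\dots,c_\ell$ in their sets. Each choice defines functions $a_i,b_i$ on names, taken to be zero where the position does not exist. By Lemma 5, the present case has probability at most $\mu^\ell\lambda^{\ell-1}=3^{-\ell}\le1/9$. The three bounds sum to less than $1/2$. $\square$

Our instance $S$ consists of $Mq^3$ independent samples from $\mathcal D$. We pass from $\mathcal D$ to $S$ by the counting argument known as Occam's razor [4].

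**Lemma 7.** *Let $0<\zeta<1$. Each of the following holds with probability at least $9/10$.*

- *If $\Gamma$ is $(q^\zeta,q^{-3})$-coverable, then $S$ has an $\ell$-cover of at most $11\ell Mq^{2\zeta}$ strings, each containing a middle block.*
- *If $\Gamma$ has value at most $q^{\zeta-1}$, then every $\ell$-cover of $S$ has more than $Mq^{(1-\zeta)(1-1/\ell)}/24$ long strings.*

*Proof.* In the first case, the dictionary of Lemma 4 misses at most $\ell M$ samples in expectation. It therefore misses at most $10\ell M$ with probability at least $9/10$. Add the missed samples to it, and delete the members outside $\mathcal C(S)$.

In the second case, apply Lemma 6 with $\lambda=q^{\zeta-1}$. The condition $\ell\mu\le q$ holds because $q$ is large. There are at most $2^{(5\ell q+1)Mq}$ sets of at most $\mu M/8$ long strings of length at most $5\ell q$. Each of them, even together with all strings that are not long, $\ell$-covers every sample with probability at most $2^{-Mq^3}$. A union bound completes the proof. $\square$

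Combining Lemma 7 with Theorem 1 gives our main result.

**Theorem 2.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$, and let $0<\varepsilon<1/2$. No randomized polynomial-time algorithm approximates MINIMUM SUBSTRING COVER on binary strings*

- *within $m^{1-1/\ell-\varepsilon}\cdot2^{(\log n)^{1-\varepsilon}}$, for any fixed $\ell\ge2$, with either the unitary or the length-weighted function;*
- *within $m^{1-\varepsilon}\cdot2^{(\log n)^{1-\varepsilon}}$, for $\ell=\infty$, with general weights.*

*Proof.* Given a formula of size $N$, apply Theorem 1 with parameter $\zeta=\varepsilon/4$ and $t=\lceil(\log N)^{1/\varepsilon}\rceil$. Then $\log q=\Theta(t)$, whereas $\log M$ and $\log n$ are $O(t\log N)=O(t^{1+\varepsilon})$. So our assumptions on $q$ hold for large $N$, and $S$ is constructed in quasi-polynomial time. Moreover, $m=\Theta(q)$ and
$$(\log n)^{1-\varepsilon}=O(t^{1-\varepsilon^2})=o(\log q).$$
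The ratio in the first item is therefore at most $q^{1-1/\ell-\varepsilon+o(1)}$.

By Lemma 7, the bounds on the unitary optimum in the two cases differ by a factor $\Omega(q^{1-1/\ell-3\varepsilon/4})$. The same is true for the length-weighted function, since long strings weigh at least $q$ and all substrings weigh at most $5\ell q$. An algorithm with the stated ratio would thus decide satisfiability with bounded error in quasi-polynomial time.

For the second item, construct $S$ with $\ell_0=\lceil2/\varepsilon\rceil$ in place of $\ell$ and $\varepsilon/2$ in place of $\varepsilon$. Give weight 1 to substrings that contain a middle block, and weight $Mq$ to all others. The cover in the first case of Lemma 7 keeps its weight. A cover of weight less than $Mq$ is an $\ell_0$-cover, since each input string has only $\ell_0$ middle blocks. So the gap is preserved. $\square$

## 4 Linear Program Rounding

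In this section we show that the exponent of Theorem 2 is attained for every fixed $\ell$. We keep the linear program and the rounding rule of [10], and change only the sampling rate and the analysis.

Let $\mathcal F_\ell(s)$ be the set of factorizations of $s$ into at most $\ell$ nonempty factors. The relaxation, which has polynomial size for fixed $\ell$, is
$$\begin{aligned}
\min\ &\sum_{c\in\mathcal C(S)}w(c)x_c\\
\text{s.t. }&\sum_{f\in\mathcal F_\ell(s)}y_f\ge1&&\forall s\in S,\\
&\sum_{f\in\mathcal F_\ell(s):\,c\in f}y_f\le x_c&&\forall s\in S,\ c\in\mathcal C(S),\\
&x,y\ge0.
\end{aligned}\tag{LP}$$

*Example 2.* The integrality gap of LP is $\Omega(m^{1-1/\ell})$, with no complexity assumption. Take the strings of Example 1 with unitary weights, and cut each run after an independent uniform number of zeros from $[0,q)$. The first factor is one of $q$ strings and the last is one of at most $2q$, each used with probability at most $1/q$. Every other factor is one of at most $2q^2$ strings, each used in that position with probability at most $q^{-2}$. These families do not depend on the input string, so LP has value at most $2\ell-1$.

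Given an optimal solution $(x,y)$, we put each substring $c$ into $C$ independently with probability $\min\{1,\mu x_c\}$. The analysis in [10] gives each factorization its own random variables. We attach random variables to positioned factors instead. Factors from different factorizations can then be combined whenever they meet at a common cut.

We use Janson's inequality [12] in the following form. Select elements of a finite set independently. Let $X=\sum_\pi X_\pi$, where each $X_\pi$ is a positive multiple of the indicator that all elements of a nonempty set $A_\pi$ are selected. Let $\Delta=\sum\mathbf E[X_\pi X_{\pi'}]$, summed over ordered pairs with $A_\pi\cap A_{\pi'}\neq\emptyset$, including $\pi=\pi'$. Then
$$\Pr[X=0]\le\exp\big(-(\mathbf EX)^2/(2\Delta)\big).$$
This weighted form follows from the usual one by repeating sets, scaling, and continuity.

**Lemma 8.** *Let $L>0$, $\Lambda=2\ell m$ and $\kappa=\max\{2^{\ell+3}L,\ (2^{\ell+3}L\Lambda^{\ell-1})^{1/\ell}\}$. If $\mu=\ell\kappa$, then for every $s\in S$ the probability that $C$ does not $\ell$-cover $s$ is at most $e^{-L}$.*

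*Proof.* Scale the values $y_f$, $f\in\mathcal F_\ell(s)$, down to a probability distribution. Pad each factorization at its end with empty factors, so that it has cut positions $0=j_0<j_1\le\dots\le j_\ell=|s|$. It becomes a path through the nodes $(i,j_i)$ of a layered graph, in which each arc spells a factor. Let $\varphi(e)$ and $\varphi(z)$ be the probabilities that this path uses an arc $e$ and a node $z$. Delete the arcs and nodes with probability zero. The arcs that spell a nonempty string $c$ have total $\varphi$-value at most $\ell x_c$.

Declare each arc *open*, independently, with probability $p_e=\min\{1,\kappa\varphi(e)\}$. The events that an open arc spells $c$ are independent for different $c$, and have probabilities at most $\min\{1,\mu x_c\}$. By monotonicity, it suffices to bound the probability that no path from $(0,0)$ to $(\ell,|s|)$ is open.

Consider the random walk from $(0,0)$ that leaves a node $z$ along an arc $e$ with probability $\varphi(e)/\varphi(z)$. By flow conservation, it visits each node $z$ with probability $\varphi(z)$. For a set $J$ of arcs, let $\rho(J)$ be the probability that the walk uses all of $J$. Let $\Pi$ be the set of complete paths all of whose nodes have $\varphi(z)\ge1/\Lambda$. There are at most $(\ell-1)m$ inner nodes, so the walk follows a path of $\Pi$ with probability at least $1/2$. Hence
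$$X=\sum_{\pi\in\Pi}\frac{\rho(\pi)}{\prod_{e\in\pi}p_e}\,\mathbf 1[\pi\text{ is open}]$$
has $\mathbf EX\ge1/2$.

Let $A_\pi$ be the set of arcs of $\pi$ with $p_e<1$. If some $A_\pi$ is empty, then $\pi$ is always open and we are done. Otherwise, grouping pairs of paths by $J=A_\pi\cap A_{\pi'}$ gives
$$\Delta\le\sum_J\frac{\rho(J)^2}{\prod_{e\in J}\kappa\varphi(e)},$$
where $J$ ranges over the nonempty subsets of the sets $A_\pi$.

The walk uses the earliest arc $e$ of such a set $J$ with probability $\varphi(e)$. Given that it has used the earlier arcs of $J$, it uses a later arc $e$, with tail $z$, with probability at most $\varphi(e)/\varphi(z)\le\Lambda\varphi(e)$. Therefore $\rho(J)\le\Lambda^{|J|-1}\prod_{e\in J}\varphi(e)$. Also $\sum_{|J|=r}\rho(J)\le\binom\ell r$, since the walk has $\ell$ arcs. It follows that
$$\Delta\le\sum_{r=1}^\ell\binom\ell r\frac{\Lambda^{r-1}}{\kappa^r}\le2^\ell\max\Big\{\frac1\kappa,\frac{\Lambda^{\ell-1}}{\kappa^\ell}\Big\}\le\frac1{8L}.$$
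Janson's inequality now gives $\Pr[X=0]\le e^{-L}$. $\square$

Take $L=\ln(4n)$, so that $\mu=O(m^{1-1/\ell}\log^{1/\ell}n+\log n)$. By Lemma 8, the set $C$ fails to be an $\ell$-cover with probability at most $1/4$. By Markov's inequality, its weight exceeds $4\mu$ times the value of LP with probability at most $1/4$. Both conditions can be checked in polynomial time, so we may repeat the rounding until neither failure occurs. This proves the counterpart of Theorem 2.

**Theorem 3.** *For every fixed $\ell\ge2$, MINIMUM SUBSTRING COVER with arbitrary weights and alphabets can be approximated in randomized polynomial time within $O(m^{1-1/\ell}\log^{1/\ell}n+\log n)$.*

## References

1. B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. In *Proceedings of FOCS*, 2008.
2. A. Bastan, X. He, A. Pavan, and N.V. Vinodchandran. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.
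3. A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.
5. H.L. Bodlaender, R.G. Downey, M.R. Fellows, M.T. Hallett, and H.T. Wareham. Parameterized complexity analysis in computational biology. *Computer Applications in the Biosciences*, 11(1):49–57, 1995.
6. S. Canzar, T. Marschall, S. Rahmann, and C. Schwiegelshohn. Solving the minimum string cover problem. In *Proceedings of ALENEX*, 2012.
7. I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *Proceedings of STOC*, 2018.
8. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014. Numbering as in arXiv:1305.1979.
9. M.T. Hajiaghayi, K. Jain, L.C. Lau, I.I. Mandoiu, A. Russell, and V.V. Vazirani. Minimum multicolored subgraph problem in multiplex PCR primer set selection and population haplotyping. In *Proceedings of ICCS*, pages 758–766, 2006.
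10. D. Hermelin, D. Rawitz, R. Rizzi, and S. Vialette. The minimum substring cover problem. *Information and Computation*, 206(11):1303–1312, 2008. Bounds are quoted from the preliminary version.
11. T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 5:141–172, 2009.
12. S. Janson. Poisson approximation for large deviations. *Random Structures and Algorithms*, 1(2):221–229, 1990.
13. V. Kastreva, P. Whittington, D. Komm, and T. Pimentel. Tokenisation is not in APX. arXiv:2611.34938, 2026.
14. P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the American Mathematical Society*, 37(1), 2024.
15. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.
16. S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1):1–92, 2023.
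17. D. Minzer and K.Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *Proceedings of STOC*, 2024. arXiv:2404.07441.
18. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.
19. J. Néraud. Elementariness of a finite set of words is co-NP-complete. *Theoretical Informatics and Applications*, 24(5):459–470, 1990.
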